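# Worst case bounds for a dynamic programming-based heuristic for 2D unconstrained guillotine cutting: 6/7 in special cases and 36/61 in general

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Chu, Lewis, Nie and Thompson (2010) state that their heuristic for unconstrained 2D guillotine cutting always attains 6/7 of the optimal profit. The general step of their proof has a gap. This paper neither proves nor refutes the statement at full strength. It gives a short, self-contained proof of the ratio 6/7 in three cases: some optimal pattern has at most eight items; at most five items fit along one side of the sheet and at most three along the other; or every item spans at most a sixth of the sheet in one fixed direction. For arbitrary instances it proves the ratio 36/61. An instance with three item types and unit profits shows that 6/7 is exact in the first two cases.

*Keywords:* Heuristic; Dynamic programming; 2D cutting; Worst case analysis

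## 1. Introduction

Sheets of glass, wood and metal are commonly divided by edge-to-edge cuts, and the choice of cuts determines how much of a sheet can be sold. In the unconstrained 2D cutting problem we are given a sheet $(L,W)$ and $m$ item types. Type $i$ has length $l_i$, width $w_i$ and profit $p_i$, all positive integers. Lengths are horizontal and widths are vertical. The aim is to find a cutting pattern $P$ of maximum total profit $p(P)$ under the following rules:

- Every cut is a guillotine cut, and any number of stages may be used.
- Items may not be rotated.
- Each type may be used any number of times.

Let $z$ be the optimal profit, and let $\bar z$ be the profit found by the heuristic DPH of Song et al. (2010). Put $\rho_l=\lfloor L/\min_i l_i\rfloor$ and $\rho_w=\lfloor W/\min_i w_i\rfloor$.

### 1.1. Literature review

Exact dynamic programs for the problem are due to Gilmore and Gomory (1966), Herz (1972) and Beasley (1985). Cui (2007) introduced a cheaper recursion in which every step removes one item from a corner. Cuts of this kind are also called *restricted* (Furini et al., 2016; Becker et al., 2023).

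DPH evaluates this recursion. Song et al. (2010) observe that it loses nothing on patterns with at most five items, or when $\rho_l,\rho_w\le3$. Their Theorem 4 states that $\bar z\ge\frac67z$ for every instance.

Their proof first treats six-item patterns. It then divides a general pattern into such patterns, regarding groups of items as single items where necessary, and adds up the heuristic values of the parts. Two points in this second step are not justified:

- A merged group need not itself be obtainable by the heuristic, so losses may occur at several nested levels.
- The heuristic solutions of the parts need not combine into a pattern that the heuristic can produce. Section 4 gives two adjacent rectangles whose heuristic values add up to more than the heuristic value of their union.

I know of no later proof that closes this gap.

For bin packing, Caprara (2002) showed that the asymptotic worst case ratio between two-stage and general packings is the harmonic constant $1.691\ldots$ of Lee and Lee (1985). Theorem 2 below adapts that idea to profits, using a product of two one-dimensional bounds in the manner of Fekete and Schepers (2004). I claim no novelty for its method.

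### 1.2. Contributions

**This paper falls short of the full theorem of Song et al.** It proves $\bar z\ge\frac{36}{61}z$ for all instances, and $\bar z\ge\frac67z$ only under one of the three hypotheses of Theorem 5.

The main simplification is an explanation of the constant 6/7 for a single cut whose two sides the heuristic can produce separately. If the smaller side is simple enough (Theorem 3), giving up a third of its profit lets the heuristic cut the whole sheet. The heuristic can also cut two copies of the smaller side. The loss is therefore at most $\frac13\cdot\frac12\,\bar z$.

### 1.3. Outline

Section 2 describes the heuristic and two of its properties. Section 3 proves the bounds, Section 4 gives worst case examples, and Section 5 states what remains open.

## 2. The dynamic programming-based heuristic

### 2.1. Cutting patterns and stacks

Trimming cuts are ignored. A nonempty pattern is thus either a single item, or two nonempty patterns, its *sides*, separated by a first cut. Every statement below has a counterpart with the two directions exchanged.

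**Definition 1** (*Stack, row and stack pattern*). In a rectangle $(l,w)$, a *stack* is a multiset of items of total width at most $w$. Its length is that of its longest item. A *row* is a multiset of items of total length at most $l$. A *stack pattern* is a collection of stacks of total length at most $l$, placed side by side. Let $S(l,w)$ be the largest profit of a stack pattern.

A row is a stack pattern whose stacks are single items. If all its items have width at most $w/2$, the row can be *doubled* by putting two copies of the item in each stack.

**Definition 2** (*The numbers $a$ and $b$*). A single item has $a=b=1$. If a pattern has sides with numbers $(a_1,b_1)$ and $(a_2,b_2)$, put

$$
(a,b)=\begin{cases}(a_1+a_2,\ \max\{b_1,b_2\})&\text{for a vertical first cut,}\\ (\max\{a_1,a_2\},\ b_1+b_2)&\text{for a horizontal first cut.}\end{cases}
$$

A pattern with $a=1$ is a stack, and one with $b=1$ is a row. In either case it is called *linear*.

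By induction, a pattern with $n$ items in $(l,w)$ satisfies

$$
a\cdot\min_i l_i\le l,\qquad b\cdot\min_i w_i\le w,\qquad a+b\le n+1. \tag{1}
$$

For the last inequality, a vertical cut gives $a+b\le n+2-\min\{b_1,b_2\}$, and a horizontal cut is symmetric. Consequently, if $a+b=n+1$, then every vertical cut has a row on one side and every horizontal cut has a stack on one side.

### 2.2. Dynamic programming recursion

A *twice guillotine cut* removes a corner item with two perpendicular cuts and leaves two rectangles. The best profit obtainable from $(l,w)$ by such cuts is

$$
F(l,w)=\max_{i:\ l_i\le l,\ w_i\le w}\ \max\left\{\begin{aligned}&p_i+F(l_i,w-w_i)+F(l-l_i,w),\\&p_i+F(l-l_i,w_i)+F(l,w-w_i)\end{aligned}\right\}, \tag{2}
$$

with $F(l,w)=0$ if no item fits. DPH returns $\bar z=F(L,W)$. Induction on $l+w$ shows that $F$ is nondecreasing in both arguments.

**Theorem 1.** *For all nonnegative integers $x,y,w$,*

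$$
F(x+y,w)\ge S(x,w)+F(y,w), \tag{3}
$$

$$
F(2x,w)\ge 2F(x,w). \tag{4}
$$

**Proof.** For (3), stacks can be removed one at a time. It therefore suffices to show that $F(x+y,w)\ge p(T)+F(y,w)$ for one stack $T$ of length at most $x$. Use induction on the size of $T$; the empty stack is covered by monotonicity. Let $i$ be a longest item of $T$. The other items form a stack in $(l_i,w-w_i)$, so by induction their profit is at most $F(l_i,w-w_i)$. The first line of (2) and monotonicity give the claim.

For (4), use induction on $x+w$, and assume that some item fits in $(x,w)$. If item $i$ attains $F(x,w)$ in the first line of (2), apply that line twice:

$$
F(2x,w)\ge 2p_i+2F(l_i,w-w_i)+F(2x-2l_i,w).
$$

If it does so in the second line, apply the second line twice:

$$
F(2x,w)\ge 2p_i+F(2x-2l_i,w_i)+F(2x,w-w_i).
$$

In either case the induction hypothesis shows that the right side is at least $2F(x,w)$. □

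## 3. Worst case analysis of DPH

By (3), the heuristic can split off a stack pattern without loss. Section 3.1 bounds the loss from replacing a pattern by a stack pattern. Section 3.2 derives the approximation ratios.

### 3.1. Replacing a pattern by stacks

**Theorem 2.** *Every pattern $P$ in $(l,w)$ satisfies $S(l,w)\ge\frac{36}{61}p(P)$. If all its items have width at most $w/k$, for a positive integer $k$, then $S(l,w)\ge\frac{k}{k+1}p(P)$.*

**Proof.** Consider only the types used in $P$, and put $k_i=\lfloor w/w_i\rfloor$. Define two knapsack functions:

- $\varphi(x)$ is the maximum of $\sum k_ip_i$ over multisets of total length at most $x$.
- $\psi(y)$ is the maximum of $\sum 1/k_i$ over multisets of total width at most $y$.

Both functions are nonnegative and superadditive, and $p_i\le\varphi(l_i)\psi(w_i)$. Induction over the cuts therefore gives $p(P)\le\varphi(l)\psi(w)$. Since $k_i$ copies of item $i$ form a stack, $\varphi(l)\le S(l,w)$.

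It remains to bound $\psi(w)$. From $w_i>w/(k_i+1)$ we obtain

$$
\frac1{k_i}\le\frac{k+1}{k}\cdot\frac{w_i}{w}\qquad\text{whenever }k_i\ge k. \tag{5}
$$

This proves the second assertion. For the first, apply (5) to a multiset of total width at most $w$.

*Case 1:* No item has $k_i=1$. Then $\sum1/k_i\le\frac32$.

*Case 2:* One item has $k_i=1$ and none has $k_i=2$. The others have total width below $w/2$, so $\sum1/k_i\le1+\frac43\cdot\frac12=\frac53$.

*Case 3:* One item has $k_i=1$ and one has $k_i=2$. The others have total width below $w/6$, so $\sum1/k_i\le1+\frac12+\frac76\cdot\frac16=\frac{61}{36}$.

Thus $\psi(w)\le\frac{61}{36}$. □

**Theorem 3.** *Let $P$ be a pattern in $(l,w)$ that has $a\le2$, or $b\le2$, or at most five items. Then $S(l,w)\ge\frac23p(P)$.*

**Proof.** It suffices to find three stack patterns in $(l,w)$ that together contain two copies of each item of $P$.

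*Case 1: $a\le2$.* Horizontal cuts divide $P$ into strips, each holding a single item or two stacks side by side. From each strip of the second kind, put the shorter stack into $N$. Let $M$ consist of all remaining items. Both $M$ and $N$ are stacks, and $N$ has length at most $l/2$. Take $M$, $M$, and two copies of $N$ side by side.

*Case 2: $b\le2$.* The same construction with the directions exchanged divides $P$ into rows $M$ and $N$, where every item of $N$ has width at most $w/2$. Take $M$, $M$, and $N$ doubled.

*Case 3: $a,b\ge3$.* By (1), $P$ has five items and $a=b=3$. If the first cut is vertical, each side has at most four items and so falls under Case 1 or 2. Place the resulting stack patterns side by side.

Suppose the first cut is horizontal. By the equality case of (1), $P$ has the following form, up to exchanging the sides of cuts. An item $u$ lies above all the others. Below $u$, a possibly empty row $X$ lies beside a block consisting of an item $v$ above a row $Y$. Here $|X|+|Y|=3$. In what follows, braces denote a stack and a bar means "beside".

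*Case 3.1:* Every item of $X\cup Y$ has width at most $w/2$. Take $\{u,v\}$, $\{u,v\}$, and the row $X\cup Y$ doubled.

*Case 3.2:* Some item of $Y$ is wider than $w/2$. Then $w_u+w_v<w/2$. Take the row $X\cup Y$ twice, and $\{u,u,v,v\}$.

*Case 3.3:* Some item of $X$, but none of $Y$, is wider than $w/2$. Then $w_u<w/2$, and $Y$ consists of an item $y$ and at most one further item $y'$.

- If $w_v\le w/2$, take $X\mid(Y\text{ doubled})$, $X\mid\{v,v\}$ and $\{u,u\}$.
- If $w_v>w/2$, then $w_u+w_y$ and $w_u+w_{y'}$ are below $w/2$. Take $X\mid\{v,y\}$, $X\mid\{v,y'\}$ and $\{u,y,u,y'\}$, omitting $y'$ if it is absent. □

### 3.2. Approximation ratio of DPH

Call a pattern $P$ in $(l,w)$ *matched* if $p(P)\le F(l,w)$. Every pattern obtainable by twice guillotine cuts is matched.

**Theorem 4.** *Let $P$ be a pattern in $(l,w)$ whose two sides are matched in the two rectangles formed by its first cut. Then $F(l,w)\ge\frac{122}{147}p(P)$. If the side in the smaller rectangle satisfies the hypothesis of Theorem 3, then $F(l,w)\ge\frac67p(P)$.*

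**Proof.** Assume the cut is vertical. Let $v_2$ be the profit of the side in $(x,w)$, where $x\le l/2$, and let $v_1$ be the profit of the other side. Suppose $S(x,w)\ge\sigma v_2$ with $\sigma\le1$. By (3) and (4),

$$
F(l,w)\ge v_1+\sigma v_2\qquad\text{and}\qquad F(l,w)\ge2v_2 .
$$

Hence

$$
p(P)=(v_1+\sigma v_2)+(1-\sigma)v_2\le\Big(1+\frac{1-\sigma}{2}\Big)F(l,w).
$$

Take $\sigma=\frac{36}{61}$ from Theorem 2, or $\sigma=\frac23$ from Theorem 3. □

**Theorem 5.** *Every instance satisfies $\bar z\ge\frac{36}{61}z$. Moreover, $\bar z\ge\frac67z$ under each of the following hypotheses:*

1. *Some optimal pattern has at most eight items.*
2. *$\rho_l\le5$ and $\rho_w\le3$, or $\rho_l\le3$ and $\rho_w\le5$.*
3. *All $w_i\le W/6$, or all $l_i\le L/6$.*

**Proof.** By (3), $\bar z\ge S(L,W)$. Theorem 2 and its counterpart therefore give the general bound and part 3. Parts 1 and 2 are proved in two steps, both using this consequence of (3) and its counterpart:

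> (∗) Let $c\ge1$. Suppose that one side of a pattern $P$ in $(l,w)$ is linear, and that the other has profit at most $c$ times the value of $F$ on its rectangle. Then $p(P)\le cF(l,w)$.

*Step 1.* A pattern is matched if it has at most five items, or if $a,b\le3$. A single item is matched, and both conditions pass to the sides. Under the first condition one side has at most two items. Under the second, one side has $a=1$ or $b=1$. In both cases that side is linear, so (∗) with $c=1$ completes the induction.

*Step 2.* In part 2, assume by symmetry that $\rho_l\le5$ and $\rho_w\le3$. We show by induction that every subpattern $P$ of the optimal pattern, in its rectangle $(l,w)$, satisfies $p(P)\le\frac76F(l,w)$. This is clear for a single item, and it follows from (∗) if one side is linear. Suppose that neither side is linear.

In part 1, each side has at least three items, and hence at most five. Both sides are matched by Step 1, and Theorem 4 applies.

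In part 2, (1) gives $a\le5$ and $b\le3$. The first cut is therefore vertical, and both sides have $a,b\le3$. They are matched by Step 1. The smaller rectangle has length at most $L/2<3\min_i l_i$, so its pattern has $a\le2$. Again Theorem 4 applies. □

## 4. Worst case examples

Song et al. give an instance with five item types whose ratio is close to 6/7. The following variant attains 6/7 exactly.

Take the sheet $(19,11)$ and the types $(10,3)$, $(7,4)$ and $(4,7)$, each with profit 1. Every item has area at least 28 and the sheet has area 209, so $z\le7$. A vertical cut at 11 yields seven items:

- The part $(11,11)$ holds a stack of two items $(7,4)$ beside an item $(4,7)$, with an item $(10,3)$ above them.
- The part $(8,11)$ holds two items $(4,7)$ side by side, with an item $(7,4)$ above them.

The first cut of DPH is made at an item dimension. Dividing areas by 28 bounds the number of items in each of the two parts.

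| First cut | Areas of the parts | Items at most |
|---|---|---|
| Vertical at 4 | 44, 165 | 1 + 5 |
| Vertical at 7 | 77, 132 | 2 + 4 |
| Vertical at 10 | 110, 99 | 3 + 3 |
| Horizontal at 4 or 7 | 76, 133 | 2 + 4 |
| Horizontal at 3 | 57, 152 | 1 + 5 |

In the last line, the strip $(19,3)$ admits only the type $(10,3)$, and only once. Thus $\bar z\le6$, and Theorem 5 gives $\bar z=6$. Here $\rho_l=4$ and $\rho_w=3$, so parts 1 and 2 of Theorem 5 are tight.

By Step 1 above, the same instance has $F(11,11)+F(8,11)\ge7>F(19,11)$. Heuristic values of adjacent parts therefore cannot simply be added.

Theorem 3 does not extend to six items. In the rectangle $(6,23)$, place three rows: three items $(2,12)$ of profit 4 each, two items $(3,6)$ of profit 2 each, and one item $(6,5)$ of profit 3. The total profit is 19. Stacks of length 2, 3 and 6 have profit at most 4, 6 and 12 respectively, so $S(6,23)=12<\frac23\cdot19$.

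## 5. Conclusion

The worst case ratio of DPH lies between 36/61 and 6/7. The ratio is at least 6/7 under each hypothesis of Theorem 5, and this is best possible under the first two.

Two obstacles prevent the argument from reaching all instances. The factor 2/3 of Theorem 3 fails for larger sides, and a pattern with nine or more items can contain nested cuts that each cause a loss. Whether $\bar z\ge\frac67z$ always holds is not settled here.
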